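\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Deployment Risk from Small Pilots:\\ Sharp Limits Under Nonlinear Algorithmic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster that trades alters the series it predicts. Schmitt (2026) showed that passive data do not identify the resulting deployment risk, and that randomized actions recover its one-step version when feedback is linear. I extend both results to whole trajectories and to arbitrary nonlinear feedback with latent state. The structural assumption is that the market sees the algorithm's orders only after they are mixed with Gaussian background flow. The evaluator runs $n$ pilots, each executing at most a fraction $\tau<1$ of the intended orders. There are three results. First, a set of exposure levels identifies deployment risk if and only if it is infinite. Second, at a fixed horizon an explicit estimator that fits no model attains the minimax error $n^{-1/2}\exp\{(g+o(1))\log n/\log\log n\}$, where $g=\operatorname{arcosh}(2/\tau-1)$. Third, long horizons have a sharp threshold. If $K$ is the total squared order size in units of background variance, then $\exp\{(c(\tau)+o(1))K\}$ pilots are necessary and sufficient. I compute $c(\tau)$ for every $\tau$. Below the threshold, no procedure asymptotically improves on a constant guess in the worst case.
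\end{abstract}

\section{Introduction}

A trading model is usually tried with a little capital before it is given a lot. The trial is meant to show how the model will perform once its own orders move the market. Yet the reactions that matter most, such as withdrawn liquidity, triggered stop orders and imitation, are nonlinear and build up over time. A small trial may almost never provoke them.

Schmitt (2026) calls the study of such feedback \emph{algometrics} and separates historical risk from deployment risk. The central argument of that paper has two halves: passive histories do not identify deployment risk, and randomized actions do. The second half is proved for one step of a correctly specified linear regression. Long horizons and nonlinear impact are left open.

This paper treats both, without a model of the market's response. I assume that actions are \emph{anonymous} in the sense of Kyle (1985): the market reacts to total order flow, which includes a Gaussian background component. The reaction, the latent state and the forecaster are otherwise arbitrary.

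The paper makes three claims. First, non-identifiability reaches beyond passive data, to every experiment with finitely many exposure levels short of full deployment (Theorem~\ref{thm:id}). Second, a slowly growing number of arbitrarily small exposure levels recovers closed-loop risk at nearly the parametric rate, and the loss relative to $n^{-1/2}$ is unavoidable (Theorem~\ref{thm:pos}). Third, the number of pilots needed grows exponentially with the horizon, at a rate that I determine exactly (Theorem~\ref{thm:long}).

All three follow from one reduction. As a function of exposure, risk is always a Gaussian convolution, however complicated the dynamics are. Evaluation thus becomes a problem about extrapolating entire functions. The long-horizon constant comes from an obstacle problem in the complex plane, which I solve explicitly.

\section{From a feedback coefficient to a crowding curve}

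Theorem 1 of Schmitt (2026) concerns the family
\begin{equation}\label{eq:linear}
Y_{t+1}=\mu(H_t)+\beta A_t+\varepsilon_{t+1},
\end{equation}
where $H_t$ is the history and $A_t$ the action. Data with $A_t=0$ carry no information on $\beta$, so they do not identify deployment risk. Theorem 3 of that paper assumes that the conditional mean is linear in $p$ known regressors whose Gram matrix has eigenvalues at least $\lambda$. For fixed bounds on regressors, noise and forecast error, it estimates one-step risk with leading error of order $\lambda^{-1}\sqrt{p\log(2p/\delta)/n}$.

That estimate averages over a given law of histories. Under sustained deployment the law of histories itself changes, so an extension of the regression approach would have to learn $\mu$ along paths that the pilot rarely visits. I work instead with the \emph{crowding curve}, which Schmitt proposes as a diagnostic: risk as a function of the scale at which forecasts are acted on. Table~\ref{tab:compare} compares the results.

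\begin{table}[t]
\caption{The two identification arguments compared.}
\label{tab:compare}
\centering\small
\begin{tabular}{lll}
\toprule
& Schmitt (2026) & This paper\\
\midrule
Risk & one step & any finite closed-loop horizon\\
Feedback & linear, constant coefficient & any response to total flow\\
Noise & sub-Gaussian & has a Gaussian component\\
Not identified from & passive data & any finite set of partial exposures\\
Estimator uses & correct features & exposures and losses only\\
Error & grows with $p$ and $1/\lambda$ & free of dimension\\
Minimax lower bound & none & fixed and growing horizons\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm-mediated time series with anonymous actions}

\begin{definition}[Anonymous-action environment]\label{def:env}
A window has periods $t=1,\dots,T$ and starts from an outcome and latent state $(Y_1,S_1)$ with an arbitrary law. In period $t$ the algorithm sends $A_t\in\R^d$ and the market receives
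\[
X_t=A_t+Z_t,\qquad Z_t\sim N(0,s^2I_d),
\]
where $s>0$ and $Z_t$ is independent of $A_t$ and the past. The pair $(Y_{t+1},S_{t+1})$ is then drawn from an arbitrary kernel $P_t(\cdot\mid S_t,X_t)$. The evaluator records the outcomes and its own actions.
\end{definition}

The state may store all past flows and outcomes, and outcomes may include any observed signals. The definition therefore allows square-root impact, long memory, hidden liquidity regimes and opponents who learn from order flow. It contains \eqref{eq:linear} when $\mu$ is any function of past outcomes, $\varepsilon\sim N(0,\sigma^2)$ and $|\beta|s\le\sigma$: write $\varepsilon_{t+1}$ as $\beta Z_t$ plus an independent Gaussian remainder.

Let $\pi_t$ be the order that the forecaster would send under the deployment being evaluated. It is any measurable function of $Y_1,\dots,Y_t$. This includes dependence on earlier intended orders, since those are also functions of past outcomes. At \emph{exposure} $u$ the executed action is $A_t=u\pi_t$. Write $P_u$ and $\E_u$ for the resulting law and expectation.

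The score $L\ge0$ is any measurable function of the window's outcomes, such as average or terminal squared forecast error. The crowding curve is
\[
R(u)=\E_u[L].
\]
Historical risk is $R(0)$ and trajectory-level deployment risk is $R(1)$.

\begin{assumption}[Bounded footprint]\label{ass}
The environment satisfies Definition~\ref{def:env}, and $\sum_{t\le T}\norm{\pi_t}^2/s^2\le K$ on every path, where $K>0$.
\end{assumption}

For orders of size at most $a$ one can take $K=Ta^2/s^2$. Throughout, $\xi$ is standard normal and
\[
\G\psi(u)=\E\,\psi(u+\xi/\sqrt K).
\]

\begin{proposition}[Shape of crowding curves]\label{prop:shape}
Under Assumption~\ref{ass}, if $\E_0L^2<\infty$, then $R=\G\psi$ for some function $\psi$. The curve extends to an entire function, and
\begin{equation}\label{eq:deriv}
|R^{(j)}(u)|\le\sqrt{j!\,K^j\,\E_uL^2}\qquad(u\in\R,\ j\ge0).
\end{equation}
If $L\in[0,1]$, then $\psi$ takes values in $[0,1]$ and
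\begin{equation}\label{eq:growth}
|2R(x+iy)-1|\le e^{Ky^2/2}.
\end{equation}
Conversely, for every $T$ and every measurable $\psi:\R\to[0,1]$, the function $\G\psi$ is a crowding curve for terminal squared loss with footprint $K$.
\end{proposition}

All proofs are in Appendix~\ref{app}.

\subsection{Pilots and minimax error}

A \emph{task} specifies $T,d,s$, the outcome space, the forecaster, its orders and a score $L\in[0,1]$, with footprint at most $K$. A \emph{pilot design} runs $n$ windows in independent copies of an unknown environment. In every period it chooses an exposure in $[0,\tau]$, where $0<\tau<1$. The choice may be random and may depend on everything recorded so far. Define
\[
\M(n,K,\tau)=\sup_{\text{task}}\ \inf_{\text{design},\,\widehat R}\ \sup_{\text{environment}}\ \E|\widehat R-R(1)|.
\]
The constant guess $1/2$ shows that $\M\le1/2$.

The upper bounds below use designs that depend on the task at most through $K$. The lower bounds hold for every $T$ in one simple task, with binary outcomes, constant orders and terminal squared loss.

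\section{Finitely many exposure levels do not identify deployment risk}

For $\mathcal U\subset[0,1)$, consider pairs of environments that give the same law of the record at every exposure in $\mathcal U$. Let $\Delta(\mathcal U)$ be the supremum of the difference between their deployment risks, over all tasks and all such pairs.

\begin{theorem}[Identification]\label{thm:id}
If $\mathcal U$ is infinite, then $\Delta(\mathcal U)=0$, and the whole law of the deployed outcomes is identified. If $\mathcal U=\{u_1,\dots,u_k\}$ has $k$ elements, then
\[
\tfrac12e^{-3K/8}\,8^{-k/2}\,D\ \le\ \Delta(\mathcal U)\ \le\ D,
\qquad D=\sqrt{\frac{K^k}{k!}}\ \prod_{j=1}^k(1-u_j).
\]
\end{theorem}

Passive observation is the case $\mathcal U=\{0\}$. An A/B test at partial exposure has $k=2$. It identifies $\beta$ in \eqref{eq:linear}, but here it leaves a gap at every sample size. The theorem also shows that the gap shrinks faster than exponentially as levels are added. The next section uses this fact.

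\section{A positive result: closed-loop risk without a feedback model}

The estimator can run along a single trajectory cut into $n$ windows. Let $\mathcal F_{i-1}$ describe the past before window $i$. Let $R_i(u)$ be the conditional expected score of that window at exposure $u$. The target is
\[
\overline R=\frac1n\sum_{i=1}^nR_i(1),
\]
the average risk of a full $T$-period deployment launched from the histories that occurred. For independent, identically distributed windows, $\overline R=R(1)$.

Fix $k\ge1$ and use the extrapolation design of Hoel and Levine (1964):
\[
u_j=\frac\tau2\Big(1+\cos\frac{j\pi}k\Big),\qquad
w_j=\prod_{l\ne j}\frac{1-u_l}{u_j-u_l}\quad(0\le j\le k),\qquad
\Lambda=\sum_j|w_j|.
\]
For window $i$, independently draw an index $j_i$ with probabilities $|w_j|/\Lambda$. Run the window at exposure $u_{j_i}$ and record its score $L_i$. Report
\[
\widehat R_k=\frac\Lambda n\sum_{i=1}^n\operatorname{sign}(w_{j_i})\,L_i .
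\]

\begin{theorem}[Finite-sample closed-loop estimation]\label{thm:pos}
Let $g=\operatorname{arcosh}(2/\tau-1)$. In (a) and (b), suppose that the conditional second moment of each score is at most $M^2$ at every exposure in $[0,1]$.
\begin{enumerate}
\item[(a)] If each window satisfies Assumption~\ref{ass} conditionally on its past, then
\[
\big(\E(\widehat R_k-\overline R)^2\big)^{1/2}\le
M\left(\frac{\cosh(kg)}{\sqrt n}+\sqrt{\frac{K^{k+1}}{(k+1)!}}\right).
\]
If $L_i\le M$, the same expression bounds $|\widehat R_k-\overline R|$ with probability at least $1-\delta$, once its first term is multiplied by $\sqrt{2\log(2/\delta)}$.
\item[(b)] Take $T=1$, squared loss and the model \eqref{eq:linear}, with any $\mu$ and any conditionally centered noise whose conditional variance does not depend on the current action. Then Assumption~\ref{ass} is not needed, and $\widehat R_2$ has root mean squared error at most $8M/(\tau^2\sqrt n)$.
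\item[(c)] For fixed $K$ and $\tau$, as $n\to\infty$,
\[
\M(n,K,\tau)=\frac1{\sqrt n}\exp\left\{(g+o(1))\frac{\log n}{\log\log n}\right\}.
\]
This rate is attained by $\widehat R_k$ with a choice of $k$ that depends only on $n$.
\end{enumerate}
\end{theorem}

Part (b) covers the one-step linear setting. With this randomization, the root-$n$ rate needs no features, eigenvalue condition or known variance. Parts (a) and (c) show that arbitrary feedback over any fixed horizon costs only a factor $n^{o(1)}$.

No stationarity, mixing or closed-loop stability is assumed. The pilot need never take an action that the deployed policy would take, and the estimator need not know $s$ or $K$.

\paragraph{The role of the noise.}
Sub-Gaussian background flow would not be enough. Suppose that $T=1$, $\pi_1=a>0$ and $Z_1$ is uniform on $[-s,s]$. A market that reacts only when $X_1>\tau a+s$ never reacts in a pilot, but reacts with positive probability at deployment.

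\section{Long horizons have a sharp sample-size threshold}

Now let the footprint grow, as it does when a strategy trades for longer. For $\lambda>0$ define
\[
\Theta(\lambda)=\sum_{j=1,3,5,\dots}\frac1{\sinh^2(j\lambda)},\qquad
J(\lambda)=\sum_{j=1,3,5,\dots}\frac{j\lambda\coth(j\lambda)-\frac12}{\sinh^2(j\lambda)}.
\]
Put
\begin{equation}\label{eq:c}
c(\tau)=\frac{\tau^2J(\lambda)}{4\,\Theta(\lambda)^2},
\qquad\text{where $\lambda$ solves}\qquad
\tau=\frac{4\,\Theta(\lambda)}{\Theta(\lambda/2)}.
\end{equation}
Lemma~\ref{lem:pot} shows that there is exactly one solution.

\begin{theorem}[Exact cost of the horizon]\label{thm:long}
Fix $\tau\in(0,1)$. Let $K\to\infty$ with $(\log n)/K\to\nu\in[0,\infty)$.
\begin{enumerate}
\item[(a)] If $\nu<c(\tau)$, then $\M(n,K,\tau)\to1/2$.
\item[(b)] If $\nu>c(\tau)$, then $\M(n,K,\tau)=\exp\{-(E(\tau,\nu)+o(1))K\}$, where $E(\tau,\nu)>0$ is given by \eqref{eq:E}.
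\end{enumerate}
Hence any fixed accuracy in $(0,1/2)$ takes $\exp\{(c(\tau)+o(1))K\}$ windows. Moreover,
\[
c(\tau)=\log\frac4\tau-\frac12+o(1)\quad(\tau\to0),\qquad
c(\tau)\sim\frac{\pi^2}4(1-\tau)^2\quad(\tau\to1).
\]
\end{theorem}

With orders of size $a$, the longest horizon that $n$ pilots can evaluate is therefore
\[
T\sim\frac{s^2}{a^2}\cdot\frac{\log n}{c(\tau)}.
\]
The same threshold governs consistent estimation of the time-averaged loss (Appendix~\ref{app:cor}). It also governs whether a pilot can foresee a ranking inversion of the kind exhibited in Theorem 2 of Schmitt (2026).

\begin{corollary}[Undetectable ranking inversion]\label{cor}
In case (a) there are two forecasters and, for all large $K$, two environments with the following properties. In both environments, the first forecaster has the smaller squared-loss risk at every exposure in $[0,\tau]$. At deployment it wins in one environment and loses in the other, each time by at least $1/10$. Uniformly over pilot designs, the total variation distance between the two laws of the record tends to zero.
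\end{corollary}

In case (b), piloting each forecaster separately resolves any fixed gap in deployment risk.

\section{Illustrative closed-form example}

Take $\tau=1/2$ and $k=3$. The exposure levels are $1/2,\,3/8,\,1/8,\,0$. Their weights are $70/3$, $-112/3$, $80/3$ and $-35/3$, so $\Lambda=99$. For $K=1/4$, Theorem~\ref{thm:pos} bounds the error by $M(99/\sqrt n+0.013)$ in every admissible market.

Table~\ref{tab:c} evaluates \eqref{eq:c}. Its last row is the Kullback--Leibler divergence, per unit of footprint, between the order flows of the deployment and of the largest pilot. That quantity would set the cost of importance sampling if the flow $X_t$ were observed (Chatterjee and Diaconis, 2018). In the cases shown, hiding the flow multiplies the exponent by about five to eight.

\begin{table}[h]
\caption{The threshold constant, rounded.}
\label{tab:c}
\centering\small
\begin{tabular}{lcccc}
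\toprule
$\lambda$ & 4 & 3 & 2 & 1\\
\midrule
Largest exposure $\tau$ & 0.071 & 0.180 & 0.414 & 0.746\\
$c(\tau)$ & 3.25 & 2.05 & 0.889 & 0.159\\
$(1-\tau)^2/2$ & 0.432 & 0.336 & 0.172 & 0.032\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for financial ML evaluation}

A report on a pilot should give the largest exposure, the number of exposure levels and the footprint of the intended deployment. Once sampling error is small, more repetitions of the same two arms cannot close the identification gap, while more arms can narrow it. Holding exposure fixed within each window loses nothing in the exponents above. When the footprint is well beyond $(\log n)/c(\tau)$, a guarantee about deployment has to rest on further assumptions about the market, and the report should name them.

\section{Related work}

\paragraph{Performativity and linear feedback.}
The question and the terminology come from Schmitt (2026), building on performative prediction (Perdomo et al., 2020). Mendler-D\"unner et al.\ (2022) and Cheng et al.\ (2024) give conditions for identifying performative effects. For regression with adaptive covariates, sharper upper bounds than Schmitt's are due to Abbasi-Yadkori et al.\ (2011), and lower bounds to Khamaru et al.\ (2021) and Lattimore (2023). Those bounds concern the parameters of a correct linear model.

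\paragraph{Evaluation over trajectories.}
Hu and Wager (2023) evaluate policies with latent state, assuming overlap between logged and target actions. Without overlap or structure, identification fails; Parikh et al.\ (2026) give a recent statement. Kakade et al.\ (2020) use Gaussian noise to compare nonlinear trajectories, with dynamics linear in known features. Cortez et al.\ (2022) extrapolate staggered rollouts by interpolation, assuming a polynomial response of low degree. Here the regularity of the curve is derived from anonymity.

\paragraph{Extrapolation through input noise.}
With $T=1$ and a constant order, Definition~\ref{def:env} is a Berkson regression model. The closest earlier result I know is that of Meister (2010), who showed that Gaussian Berkson error identifies a regression function on the whole line from a bounded design. Shen and Meinshausen (2023) also use input noise to extrapolate. Static identification from an interval is thus known. To my knowledge, the closed-loop guarantees, the minimax rate for deployment risk and the threshold \eqref{eq:c} are new.

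\paragraph{Methods.}
The reduction to one Gaussian variable is a discrete Girsanov argument, akin to adaptive composition in Gaussian differential privacy (Smith and Thakurta, 2022). Noisy extrapolation of analytic and entire functions is studied by Demanet and Townsend (2019) and Batenkov et al.\ (2019). The duality between linear estimators and two-point bounds goes back to Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine it with complex analysis. Building entire functions that follow a subharmonic envelope is a standard use of H\"ormander's theorem; see Berman (2009).

\section{Limitations and scope}

The hypotheses here and in Schmitt's Theorem 3 are not nested. That theorem allows an unknown logging rule, while I choose the randomization. Outside Theorem~\ref{thm:pos}(b), I also require Gaussian masking, which excludes counterparties who recognize the algorithm's own orders.

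The lower bounds are worst-case statements and use the fact that total flow is unobserved. A correct parametric model can do much better. The estimator for Theorem~\ref{thm:long} solves a convex program and needs the footprint bound $K$. I do not determine the limiting error at $\nu=c(\tau)$, and I make no empirical claim about any market.

\section{Conclusion}

When orders are hidden in Gaussian background flow, small randomized pilots determine the risk of a full closed-loop deployment, whatever the market's response. Finitely many exposure levels leave a gap, and a slowly growing number closes it at nearly the parametric rate. The horizon that can be evaluated grows logarithmically in the number of pilots, with the constant given by \eqref{eq:c}.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
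\item Batenkov, D., Demanet, L., and Mhaskar, H. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35.
\item Berman, R. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\C^n$. \emph{Indiana Univ. Math. J.} 58.
\item Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.
\item Cheng, G., Hardt, M., and Mendler-D\"unner, C. (2024). Causal inference out of control: estimating performativity without treatment randomization. \emph{ICML}.
\item Cortez, M., Eichhorn, M., and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. \emph{NeurIPS}.
\item Demanet, L., and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19.
\item Donoho, D., and Liu, R. (1991). Geometrizing rates of convergence, II and III. \emph{Ann. Statist.} 19.
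\item Hoel, P., and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. \emph{Ann. Math. Statist.} 35.
\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Hu, Y., and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51.
\item Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}.
\item Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\item Kyle, A. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53.
\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}.
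\item Meister, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. \emph{J. Multivariate Anal.} 101.
\item Mendler-D\"unner, C., Ding, F., and Wang, Y. (2022). Anticipating performativity by predicting from predictions. \emph{NeurIPS}.
\item Parikh, H., Levin-Konigsberg, G., Andaz, S., Bagaria, A., Perrault-Joncas, D., and Volfovsky, A. (2026). Exploration and experimentation with a misspecified simulator. arXiv:2605.21458.
\item Perdomo, J., Zrnic, T., Mendler-D\"unner, C., and Hardt, M. (2020). Performative prediction. \emph{ICML}.
\item Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Schmitt, M. (2026). Algometrics: forecasting under algorithmic feedback. arXiv:2605.23978.
\item Shen, X., and Meinshausen, N. (2023). Engression: extrapolation through the lens of distributional regression. arXiv:2307.00835.
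\item Smith, A., and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.
\end{list}}

\appendix
\section{Proofs}\label{app}

Write $I=[0,\tau]$, $\norm Q_I=\sup_I|Q|$ and $z=x+iy$.

\subsection{Proof of Proposition~\ref{prop:shape}}

Append a fictitious last period whose order brings $\sum_t\norm{\pi_t}^2/s^2$ up to exactly $K$. This order is a function of the past, and it does not affect $L$.

Consider the law of the path of states, outcomes and flows. The kernels $P_t$ and the functions $\pi_t$ do not depend on $u$. Only the conditional law $N(u\pi_t,s^2I_d)$ of $X_t$ does. Hence
\[
\frac{dP_u}{dP_0}=\exp\Big(uK\bar X-\frac{u^2K}2\Big),\qquad
\bar X=\frac1{Ks^2}\sum_t\pi_t^\top X_t .
\]
This density has mean one for every real $u$. So $\bar X\sim N(0,1/K)$ under $P_0$, and $\bar X\sim N(u,1/K)$ under $P_u$.

Put $\psi(\bar X)=\E_0[L\mid\bar X]$. The density is a function of $\bar X$, so $\psi(\bar X)=\E_u[L\mid\bar X]$ for every $u$. Thus $R=\G\psi$ and $\G(\psi^2)(u)\le\E_uL^2$.

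For any $\psi$ with $\G(\psi^2)(u)<\infty$, a Gaussian shift gives
\begin{equation}\label{eq:hermite}
\G\psi(u+z)=\E\big[\psi(u+\xi/\sqrt K)\,e^{z\sqrt K\xi-z^2K/2}\big]
=\sum_{j\ge0}\frac{z^jK^{j/2}}{j!}\,\E\big[\psi(u+\xi/\sqrt K)\,\mathrm{He}_j(\xi)\big].
\end{equation}
The Hermite polynomials satisfy $\E\,\mathrm{He}_j(\xi)^2=j!$. By Cauchy--Schwarz the series is entire, and
\begin{equation}\label{eq:deriv2}
|(\G\psi)^{(j)}(u)|\le\sqrt{j!\,K^j\,\G(\psi^2)(u)}.
\end{equation}
This proves \eqref{eq:deriv}. Applying \eqref{eq:hermite} to $2\psi-1$, with base point $x$ and increment $iy$, proves \eqref{eq:growth}.

For the converse, take $d=1$, outcomes in $\{0,1\}$, the forecast $1$, orders $\pi_t=a=s\sqrt{K/T}$ and score $L=(1-Y_{T+1})^2$. Let $\mathsf E_\psi$ be the environment in which $Y_1=\dots=Y_T=1$ and
\[
P(Y_{T+1}=0\mid X_1,\dots,X_T)=\psi\Big(\frac1{Ta}\sum_tX_t\Big).
\]
Nothing about the background flow is revealed before the window ends. The exposures chosen by any design are therefore independent of that window's $Z_t$. Given exposures with average $\bar u$, the argument of $\psi$ is $N(\bar u,1/K)$. So the only informative observation in the window is
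\begin{equation}\label{eq:bern}
L\sim\mathrm{Bernoulli}\big(\G\psi(\bar u)\big).
\end{equation}
In particular, $R=\G\psi$. \qed

\subsection{Two lemmas for the lower bounds}

For an entire function $Q$, put $\N(Q)=\sup_{t\in\R}\E|Q(t+i\xi/\sqrt K)|$.

\begin{lemma}\label{lem:pair}
If $\N(Q)\le1$, there are environments $\mathsf E_{\psi_\pm}$ with crowding curves $R_\pm=(1\pm\Re Q)/2$ on $\R$. If also $\norm Q_I\le\delta\le1/2$, then under any design their records are within total variation $2\delta\sqrt n$, and
\[
\M(n,K,\tau)\ge\tfrac12|\Re Q(1)|\,(1-2\delta\sqrt n).
\]
\end{lemma}

\begin{proof}
Use the classical inverse of the Gaussian transform, $\psi(t)=\E\,Q(t+i\xi'/\sqrt K)$, where $\xi'$ is an independent standard normal. Then $|\psi|\le1$. By Fubini's theorem, rotation invariance and the mean value property,
\[
\G\psi(u)=\E\,Q\big(u+(\xi+i\xi')/\sqrt K\big)=Q(u).
\]
Take $\psi_\pm=(1\pm\Re\psi)/2$.

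For $|q|\le1/2$, the Kullback--Leibler divergence between Bernoulli laws with means $(1\pm q)/2$ is $q\log\frac{1+q}{1-q}\le3q^2$. By \eqref{eq:bern} and the chain rule, the divergence between the records is at most $3n\delta^2$. Pinsker's inequality gives the total variation bound. Finally, integrate
\[
|\widehat R-R_+(1)|+|\widehat R-R_-(1)|\ge|\Re Q(1)|
\]
against the minimum of the two laws.
\end{proof}

\begin{lemma}\label{lem:poly}
If $P$ is a monic polynomial of degree $k$ with all roots in $[0,1]$, then
\[
\N\big(P(z)e^{-Kz^2/4}\big)\le B_k:=2e^{K/8}\sqrt{k!\,(8/K)^k}.
\]
\end{lemma}

\begin{proof}
Apply $t^k/k!\le e^t$ with $t=K(1+|z|)^2/8$. This gives
\[
|P(z)|\le(1+|z|)^k\le\tfrac12B_k\,e^{K|z|^2/8}.
\]
Also $|e^{-Kz^2/4}|\,e^{-Ky^2/2}=e^{-K|z|^2/4}$. The quantity to be bounded is therefore at most
\[
\tfrac12B_k\sqrt{\frac K{2\pi}}\int_\R e^{-Ky^2/8}\,dy=B_k.\qedhere
\]
\end{proof}

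\subsection{Proof of Theorem~\ref{thm:id}}

An infinite $\mathcal U$ has an accumulation point, so two entire crowding curves that agree on it coincide. Taking $L$ to be the indicator of an arbitrary event of outcomes identifies their deployed law.

Now let $\mathcal U$ be finite and put $P(z)=\prod_j(z-u_j)$. The difference $h$ of two curves that agree on $\mathcal U$ equals $\G\psi$ for some $|\psi|\le1$. The interpolation remainder formula gives $h(1)=h^{(k)}(t)P(1)/k!$ for some $t\in[0,1]$. By \eqref{eq:deriv2}, $|h(1)|\le D$.

For the lower bound, apply Lemmas~\ref{lem:pair} and~\ref{lem:poly} to $Q(z)=P(z)e^{-Kz^2/4}/B_k$. By \eqref{eq:bern}, the two environments give the same record law at each $u_j$. Their deployment risks differ by $Q(1)=\frac12e^{-3K/8}8^{-k/2}D$. \qed

\subsection{Proof of Theorem~\ref{thm:pos}}

Let $C_k$ be the Chebyshev polynomial of degree $k$. We have $\operatorname{sign}(w_j)=(-1)^j=C_k(2u_j/\tau-1)$. Interpolation is exact in degree $k$, so
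\[
\Lambda=C_k(2/\tau-1)=\cosh(kg).
\]

\emph{Part (a).} The variables
\[
\Lambda\operatorname{sign}(w_{j_i})L_i-\sum_jw_jR_i(u_j)
\]
are martingale differences with variance at most $\Lambda^2M^2$. Their average has root mean square at most $\Lambda M/\sqrt n$. If $L_i\le M$, each lies conditionally in an interval of length $2\Lambda M$. The Azuma--Hoeffding inequality then bounds the absolute average by $\Lambda M\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta$.

For the bias, the remainder formula and \eqref{eq:deriv} give
\[
\Big|R_i(1)-\sum_jw_jR_i(u_j)\Big|
\le\frac{\sup_{[0,1]}|R_i^{(k+1)}|}{(k+1)!}\prod_j(1-u_j)
\le M\sqrt{\frac{K^{k+1}}{(k+1)!}}.
\]

\emph{Part (b).} Each $R_i$ is a polynomial of degree at most two, so the bias vanishes for $k=2$. Also $\Lambda=2(2/\tau-1)^2-1\le8/\tau^2$.

\emph{Part (c).} For the upper bound, take
\[
k=\Big\lceil\big(1+(\log\log n)^{-1/2}\big)\frac{\log n}{\log\log n}\Big\rceil .
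\]
For fixed $K$ and large $n$,
\[
\log\frac{(k+1)!}{K^{k+1}}\ge(k+1)\log\frac{k+1}{eK}\ge\log n.
\]
Part (a) then bounds the error by $2e^{kg}/\sqrt n$.

For the lower bound, let $\delta=1/(4\sqrt n)$ and
\[
Q(z)=\delta\,C_k(2z/\tau-1)\,e^{-Kz^2/4}.
\]
Then $\norm Q_I\le\delta$, and $\N(Q)\le\delta(4/\tau)^kB_k$ by Lemma~\ref{lem:poly}. Choose the largest $k$ for which the last expression is at most one. Since $\log((4/\tau)^kB_k)=\frac12k\log k+O(k)$, we have $k\sim\log n/\log\log n$. Lemma~\ref{lem:pair} gives $\M\ge\frac14\delta e^{-K/4}\cosh(kg)$. \qed

\subsection{The extremal potential}

By \eqref{eq:growth}, $K^{-1}\log|2R-1|$ is a subharmonic function below $y^2/2$. The next lemma constructs the largest subharmonic function below $y^2/2$ that lies below a given negative level on $I$.

\begin{lemma}\label{lem:pot}
For $\lambda>0$ put
\[
\nu_\lambda=\frac{\tau^2J(\lambda)}{4\Theta(\lambda)^2},\qquad
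u_\lambda=\frac{\tau\,\Theta(\lambda/2)}{4\Theta(\lambda)}.
\]
There is a bounded Jordan domain $\Omega_\lambda\supset I$ whose boundary meets $\R$ exactly at $\tau-u_\lambda$ and $u_\lambda$, and a continuous subharmonic function $V_\lambda$ on $\C$, such that:
\begin{enumerate}
\item[(i)] $V_\lambda<y^2/2$ on $\Omega_\lambda$, and $V_\lambda=y^2/2$ elsewhere;
\item[(ii)] $V_\lambda$ is harmonic on $\Omega_\lambda\setminus I$ and equals $-\nu_\lambda/2$ on $I$.
\end{enumerate}
The maps $\lambda\mapsto\nu_\lambda$ and $\lambda\mapsto u_\lambda$ are increasing bijections from $(0,\infty)$ onto $(0,\infty)$ and $(\tau,\infty)$, respectively.
\end{lemma}

\begin{proof}
Sums over $j$ run over the odd positive integers. Write $\zeta=\rho+i\theta$, $\Theta=\Theta(\lambda)$ and $I_0=[-\Theta,\Theta]$. Define
\begin{equation}\label{eq:PhiF}
\Phi(\zeta)=\sum_j\frac{\cosh j\zeta}{\sinh^2j\lambda}\quad(|\rho|<2\lambda),\qquad
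F(\zeta)=\sum_j\frac{\sinh j(\lambda-\zeta)}{\sinh j\lambda}\quad(0<\rho<2\lambda).
\end{equation}

\emph{Step 1: the domain.} Use $\sinh^{-2}t=4\sum_{r\ge1}re^{-2rt}$ and $\sum_je^{-jt}=1/(2\sinh t)$. They give
\begin{align*}
\Phi(\zeta)&=\sum_{r\ge1}r\left[\frac1{\sinh(2r\lambda-\zeta)}+\frac1{\sinh(2r\lambda+\zeta)}\right]=G(\cosh\zeta),\\
G(w)&=\sum_{r\ge1}r\sinh(2r\lambda)\left[\frac1{\cosh(2r\lambda)-w}-\frac1{\cosh(2r\lambda)+w}\right].
\end{align*}
The function $G$ is holomorphic near the closed ellipse $\{\cosh\zeta:0\le\rho\le\lambda\}$. There $\Im G(w)$ has the sign of $\Im w$, and $G'>0$ at real points. For $t>0$,
\[
\Re\frac1{\sinh(t\pm i\theta)}=\frac{\sinh t\,\cos\theta}{\cosh^2t-\cos^2\theta}.
\]
So $\Re\Phi$ has the sign of $\cos\theta$, and has positive derivative with respect to $\cos\theta$.

It follows that $G$ is injective, with nonzero derivative, on the boundary of the ellipse. By the argument principle it maps the interior conformally onto a Jordan domain $\Omega$ with analytic boundary. It maps $[-1,1]$ onto $I_0$. Thus $\Phi$ maps the strip $0<\rho<\lambda$, taken modulo $2\pi i$, conformally onto $\Omega\setminus I_0$. The boundary of $\Omega$ meets $\R$ at $\pm\Phi(\lambda)$, and
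\begin{equation}\label{eq:end}
\Phi(\lambda)+\Theta=\sum_j\frac1{\cosh j\lambda-1}=\frac12\Theta(\lambda/2).
\end{equation}

\emph{Step 2: the function.} The identity
\[
F(\zeta)=\frac1{2\sinh\zeta}-\sum_j(\coth j\lambda-1)\sinh j\zeta
\]
continues $F$ to $|\rho|<2\lambda$, with simple poles on $i\pi\mathbb Z$. The derivative $\Phi'$ vanishes at these points, so $F\Phi'$ is holomorphic. Put
\[
\tilde v(\zeta)=\Re\int_\lambda^\zeta F\Phi' .
\]
On $\rho=0$ both $F$ and $\Phi'$ are imaginary, so $\tilde v$ equals a constant $v_0$ there. Since $F\Phi'$ is $2\pi i$-periodic, this also shows that $\tilde v$ is periodic.

On $\rho=\lambda$, writing $y=\Im\Phi$, we have
\[
y=\sum_j\frac{\sin j\theta}{\sinh j\lambda},\qquad F=-iy.
\]
Hence $d\tilde v=y\,dy$ along this line, and $\tilde v=y^2/2$ on it.

Define $v=\tilde v\circ\Phi^{-1}$ on $\Omega\setminus I_0$, $v=v_0$ on $I_0$, and $v=y^2/2$ off $\Omega$. Then $v$ is continuous. On $\Omega\setminus I_0$ it is harmonic, with $v_x-iv_y=F\circ\Phi^{-1}$. The gradients match on $\partial\Omega$, so $v$ is $C^1$ off $I_0$.

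\emph{Step 3: the level.} The mean of $\tilde v$ over $\theta$ is affine in $\rho$. At $\rho=\lambda$ it equals the mean of $y^2/2$, which is $\Theta/4$. Its slope is the mean of $\Re(F\Phi')=y\Im\Phi'$ on that line, which is $\frac12\sum_jj\cosh(j\lambda)/\sinh^3(j\lambda)$. Therefore
\[
v_0=\frac\Theta4-\frac\lambda2\sum_j\frac{j\cosh j\lambda}{\sinh^3j\lambda}=-\frac{J(\lambda)}2<0 .
\]

\emph{Step 4: the inequalities.} Consider the rectangle $0<\rho<\lambda$, $|\theta|<\pi/2$. On its boundary $\Re F=0$, except at the pole $0$, where $F=1/(2\zeta)+O(|\zeta|)$. The minimum principle gives $\Re F>0$ inside. Both $F$ and $\Phi$ change sign under $\zeta\mapsto\zeta+i\pi$. So $v_x$ has the sign of $x$ throughout $\Omega\setminus I_0$.

Along each horizontal line, $v-y^2/2$ is thus nondecreasing in $|x|$, strictly so within $\Omega\setminus I_0$. It vanishes off $\Omega$. Hence it is negative on $\Omega$.

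Off $I_0$, the function $v$ is $C^1$ and piecewise smooth, with Laplacian $0$ or $1$. It is therefore subharmonic there. The minimum principle gives $v\ge v_0$ everywhere, so the sub-mean inequality also holds at points of $I_0$.

Now set
\[
V_\lambda(z)=\Big(\frac\tau{2\Theta}\Big)^2\,v\big(\Theta(2z/\tau-1)\big),
\]
and let $\Omega_\lambda$ be the corresponding rescaling of $\Omega$. Properties (i) and (ii) follow, and \eqref{eq:end} gives the real boundary points.

\emph{Step 5: monotonicity.} Suppose that $\nu_\lambda\le\nu_{\lambda'}$. The maximum principle on $\Omega_\lambda\setminus I$ gives $V_{\lambda'}\le V_\lambda$ there. By (i), $\Omega_\lambda\subset\Omega_{\lambda'}$. The ring $\Omega_\lambda\setminus I$ is conformally equivalent to $\{1<|w|<e^\lambda\}$, and the modulus of a ring is monotone under such inclusions. So $\lambda\le\lambda'$.

This shows that $\nu_\lambda$ is strictly increasing, and then that $u_\lambda$ is nondecreasing. As $\lambda\to0$, dominated convergence gives
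\begin{equation}\label{eq:small}
\lambda^2\Theta(\lambda)\to\pi^2/8,\qquad\lambda^2J(\lambda)\to\pi^2/16 .
\end{equation}
As $\lambda\to\infty$,
\begin{equation}\label{eq:large}
\Theta(\lambda)=4e^{-2\lambda}\big(1+O(e^{-2\lambda})\big),\qquad
J(\lambda)=(\lambda-\tfrac12)\,\Theta(\lambda)\big(1+O(e^{-2\lambda})\big).
\end{equation}
These limits give the stated ranges. Finally, $u_\lambda$ is real analytic and nonconstant, so it too is strictly increasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

By \eqref{eq:c}, $c(\tau)$ is the value of $\nu_\lambda$ at which $u_\lambda=1$. So $1\in\Omega_\lambda$ when $\nu_\lambda>c(\tau)$, and $1\notin\overline{\Omega_\lambda}$ when $\nu_\lambda<c(\tau)$.

For $\nu>c(\tau)$, choose $\lambda$ with $\nu_\lambda=\nu$. Let $\rho_0\in(0,\lambda)$ solve $\Phi(\rho_0)=(2/\tau-1)\Theta(\lambda)$, with $\Phi$ and $F$ as in \eqref{eq:PhiF}. Define
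\begin{equation}\label{eq:E}
E(\tau,\nu)=-V_\lambda(1)=\frac{\tau^2}{4\Theta(\lambda)^2}\int_{\rho_0}^\lambda F(\rho)\,\Phi'(\rho)\,d\rho>0 .
\end{equation}

\emph{Step 1: the upper bound.} Let $\mathcal Q$ be the set of entire functions that are real on $\R$ and satisfy $|Q(z)|\le e^{Ky^2/2}$. It is convex and symmetric. Put
\[
\omega=\sup\{Q(1):Q\in\mathcal Q,\ \norm Q_I\le n^{-1/2}\}.
\]
Scaling $Q$ down when necessary shows that $Q(1)\le\omega\max\{1,\sqrt n\norm Q_I\}$ for all $Q\in\mathcal Q$.

The signed measures $w$ on $I$ with total variation $\norm w\le\omega\sqrt n$ form a weak-$*$ compact convex set. The minimax theorem gives
\[
\min_w\sup_{Q\in\mathcal Q}\Big\{Q(1)-\int Q\,dw\Big\}
=\sup_{Q\in\mathcal Q}\big\{Q(1)-\omega\sqrt n\,\norm Q_I\big\}\le\omega .
\]
Take a minimizer $w$. Draw the window exposures $U_i$ independently from $|w|/\norm w$, and report
\[
\widehat R=\frac12+\frac{\norm w}n\sum_i\frac{dw}{d|w|}(U_i)\,\Big(L_i-\frac12\Big),
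\]
or $1/2$ if $w=0$. By \eqref{eq:growth}, $2R-1\in\mathcal Q$. The absolute bias and the standard deviation are thus each at most $\omega/2$, so $\M\le\omega$.

Let $Q\in\mathcal Q$ satisfy $\norm Q_I\le n^{-1/2}$. The function $K^{-1}\log|Q|-V_\lambda$ is subharmonic on $\Omega_\lambda\setminus I$. On the boundary it is at most $\frac12|\nu-K^{-1}\log n|=o(1)$. The maximum principle gives
\[
\M\le\omega\le\exp\{K(V_\lambda(1)+o(1))\}.
\]

\emph{Step 2: a nearly extremal entire function.} I use the following case of H\"ormander (1990, Theorem 4.4.2). If $\phi$ is subharmonic on $\C$ and $\int|b|^2e^{-\phi}<\infty$, then there is a solution of $\bar\partial h=b$ with
\[
\int|h|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|b|^2e^{-\phi}.
\]
The integrals are with respect to area.

Fix any $\lambda$ with $u_\lambda\ne1$, and fix $\epsilon\in(0,1/2)$. Constants $C$ below do not depend on $K$. On a small disc $\{|z-1|<r\}$ there is a holomorphic $q$ with $\Re q\le V_\lambda$ and $q(1)=V_\lambda(1)$. If $1\in\Omega_\lambda$, take $q$ with real part $V_\lambda$. Otherwise take $q=0$. Put
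\[
W=(1-\epsilon)V_\lambda+\epsilon y^2/2,\qquad
p(z)=(1-\epsilon)q(z)-\epsilon(z-1)^2/4 .
\]
Then $W\le y^2/2$ on $\C$ and $p(1)=W(1)$. On the disc,
\begin{equation}\label{eq:peak}
\Re p(z)\le W(z)-\epsilon|z-1|^2/4 .
\end{equation}
Define
\[
\norm G_W^2=\int|G|^2e^{-2KW}(1+|z|^2)^3 .
\]
Let $\norm G_*$ be the same norm with $y^2/2$ in place of $W$, so that $\norm G_*\le\norm G_W$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in the disc and equal to one on $|z-1|\le r/2$. The weight $\phi=2KW-5\log(1+|z|^2)$ is subharmonic once $K\epsilon\ge10$, because the Laplacian of $\log(1+|z|^2)$ is at most $4$. Apply H\"ormander's theorem to $b=e^{Kp}\bar\partial\chi$. By \eqref{eq:peak}, the solution satisfies
\[
\norm h_W\le Ce^{-\kappa K},\qquad\kappa=\epsilon r^2/16 .
\]
The function $Q=\chi e^{Kp}-h$ is entire, and $\norm Q_W\le C$. Three estimates now follow from the sub-mean inequality for squared moduli of holomorphic functions.

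First, continuity gives $W\le-(1-2\epsilon)\nu_\lambda/2$ on a fixed neighborhood of $I$. Hence
\begin{equation}\label{eq:onI}
\norm Q_I\le C\exp\{-(1-2\epsilon)\nu_\lambda K/2\}.
\end{equation}

Second, near $1$ the function $h$ is holomorphic and $W$ is Lipschitz. A disc of radius $1/K$ gives $|h(1)|\le CKe^{-\kappa K}e^{KW(1)}$. Hence
\begin{equation}\label{eq:at1}
Q(1)=e^{KW(1)}(1+o(1)).
\end{equation}

Third, let $G$ be entire and consider the disc of radius $1/(K(1+|z|))$ about $z$. On it, $Ky^2$ differs from its central value by at most $2$, and $1+|z|^2$ by a factor of at most $3$. So
\[
|G(z)|\le CK\,\norm G_*\,\frac{e^{Ky^2/2}}{1+|z|^2}.
\]
Integrating against the $N(0,1/K)$ density in $y$ gives
\begin{equation}\label{eq:N}
\N(G)\le CK^{3/2}\norm G_* .
\end{equation}

\emph{Step 3: the lower bound in (b).} Take $\nu_\lambda=\nu$ and $\widetilde Q=e^{-2\epsilon\nu K}Q$. By \eqref{eq:N}, $\N(\widetilde Q)\le1$ for large $K$. By \eqref{eq:onI}, $\sqrt n\,\norm{\widetilde Q}_I\to0$. Lemma~\ref{lem:pair} and \eqref{eq:at1} give
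\[
\liminf K^{-1}\log\M\ge(1-\epsilon)V_\lambda(1)-2\epsilon\nu .
\]
Let $\epsilon\to0$. Together with Step 1, this proves (b).

\emph{Step 4: part (a).} Choose $\lambda$ with $\nu<\nu_\lambda<c(\tau)$, and then $\epsilon$ so small that $(1-2\epsilon)\nu_\lambda>\nu$. By \eqref{eq:onI} and \eqref{eq:at1}, $\sqrt n\norm Q_I\to0$ and $Q(1)\to1$.

In this case $Q_0=e^{Kp}=e^{-\epsilon K(z-1)^2/4}$ is entire, with
\[
\N(Q_0)=\E e^{\epsilon\xi^2/4}=(1-\epsilon/2)^{-1/2}.
\]
On all of $\C$ we have $|Q_0|e^{-Ky^2/2}\le e^{-\epsilon K|z-1|^2/4}$. So the entire function $Q-Q_0=(\chi-1)Q_0-h$ is exponentially small in $\norm\cdot_*$. By \eqref{eq:N}, $\N(Q)\to(1-\epsilon/2)^{-1/2}$. Applying Lemma~\ref{lem:pair} to $Q/\N(Q)$ gives
\[
\liminf\M\ge\tfrac12\sqrt{1-\epsilon/2}.
\]
Let $\epsilon\to0$ to obtain (a). The statement about fixed accuracy follows because $\M$ is nonincreasing in $n$.

\emph{Step 5: the limits of $c$.} Let $\lambda$ be as in \eqref{eq:c}. As $\tau\to0$ we have $\lambda\to\infty$, and \eqref{eq:large} gives
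\[
\tau=4e^{-\lambda}\big(1+O(e^{-\lambda})\big),\qquad
c(\tau)=(\lambda-\tfrac12)\big(1+O(e^{-\lambda})\big).
\]
This is the first limit.

As $\tau\to1$ we have $\lambda\to0$. By \eqref{eq:end}, $\tau=2\Theta/(\Phi(\lambda)+\Theta)$, so
\[
\frac{c(\tau)}{(1-\tau)^2}=\frac{J(\lambda)}{(\Phi(\lambda)-\Theta)^2}.
\]
A Riemann sum gives
\[
2\lambda\big(\Phi(\lambda)-\Theta\big)=\sum_{j\text{ odd}}\frac{2\lambda}{1+\cosh j\lambda}\to\int_0^\infty\frac{dt}{1+\cosh t}=1 .
\]
With \eqref{eq:small}, the ratio tends to $\pi^2/4$. \qed

\subsection{Proof of Corollary~\ref{cor}, and time-averaged loss}\label{app:cor}

Let $\psi_\pm$ be the pair produced by Lemma~\ref{lem:pair} in Step 4, and use the environments $\mathsf E_{2\psi_\pm/5}$. Their scores are obtained from the original ones by keeping each loss of one with probability $2/5$. The total variation distance therefore still tends to zero, uniformly over designs.

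Let a forecast $f$ generate the order $a(2f-1)$. The forecaster $f=1/2$ does not trade and always has risk $1/4$. The forecaster $f=1$ has risk $1/5+o(1)$ uniformly on $I$, in both environments. Its deployment risks tend to $(1\pm\sqrt{1-\epsilon/2})/5$. For $\epsilon<1/2$, one limit exceeds $0.37$ and the other is below $0.03$. This proves the corollary. \qed

For time-averaged squared loss, hold the order size $a$ and the noise level $s$ fixed and let $T\to\infty$. If $\nu>c(\tau)$, the upper bound in Theorem~\ref{thm:long}(b) applies unchanged. If $\nu<c(\tau)$, choose $\gamma>0$ with $\nu<(1-\gamma)c(\tau)$. Let the environment draw its binary outcome after $\lfloor(1-\gamma)T\rfloor$ periods and then repeat it. The averaged score is $\gamma+o(1)$ times the score of the hard task with footprint $(1-\gamma+o(1))K$. By Step 4, the minimax error is at least $\gamma/2-o(1)$.

\end{document}
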